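\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bp}{{\boldsymbol{\pi}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The critical window of multi-graph alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alignment of $p\ge3$ correlated Gaussian graphs on $n$ vertices. For fixed $p$, Vassaux and Massouli\'e located the threshold to first order. We compute the optimal probability of exact alignment up to $o(1)$, uniformly in the correlation and in $3\le p\le\exp(n^{1/3})$. It is the product of a Gaussian factor, due to alignments far from the truth, and a Poisson factor, due to single transpositions. The transition changes type at $p\sim\kappa_*n/\log n$, where $\kappa_*\approx0.195$. With fewer graphs, the window is Gaussian, has relative width of order $(pn\log n)^{-1/2}$, and is the same for partial and exact alignment. With more graphs, exact alignment follows a Gumbel law.
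\end{abstract}

\section{Introduction}

\subsection{The Gaussian alignment problem}

Let $E$ be the set of unordered pairs in $[n]$, and let $N=\binom n2$. An \textbf{alignment} is a tuple $\bp=(\pi_1=\Id,\pi_2,\dots,\pi_p)$ of permutations of $[n]$; there are $M=(n!)^{p-1}$ of them. We observe weighted graphs $Y^1,\dots,Y^p\in\R^E$. Under the law $\PP_\bp$, the vectors
\[
\big(Y^1_{\pi_1(e)},\dots,Y^p_{\pi_p(e)}\big),\qquad e\in E,
\]
are independent and centred normal, with unit variances and pairwise correlations $\rho\in[0,1)$. The true alignment $\bp^*$ is uniform, and the task is to estimate it from $Y\sim\PP_{\bp^*}$.

Write $\pi_{ij}=\pi_j\pi_i^{-1}$. We measure success by the pairwise overlap
\[
q(\bp,\bp')=\binom p2^{-1}\sum_{i<j}\frac1n\,\#\{u:\pi_{ij}(u)=\pi'_{ij}(u)\},
\]
for which $1-q$ is a distance. For $0<\eps\le1$, set
\[
\mathsf P_\eps(\rho)=\sup_{\hat\bp}\PP\big(q(\hat\bp,\bp^*)\ge\eps\big),
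\]
where the supremum runs over all estimators. Thus $\mathsf P_1$ is the optimal probability of \textbf{exact alignment}, and small $\eps$ corresponds to \textbf{partial alignment}. The overlap used in \cite{VM} counts the vertices on which all $p$ permutations are correct. It is at most $q$, so our negative results apply to it too.

\subsection{Previous works}

For two graphs, the threshold $n\rho^2\sim4\log n$ is due to Ganassali \cite{Gan} and to Wu, Xu and Yu \cite{WXY}. Vassaux and Massouli\'e \cite[Theorem 1]{VM} treated every fixed $p$. With $\rho_0=\sqrt{8\log n/(pn)}$ and $\eps>0$ fixed, they proved that exact alignment is feasible for $\rho\ge(1+\eps)\rho_0$ and that partial alignment is impossible for $\rho\le(1-\eps)\rho_0$.

Ameen and Hajek showed that $\rho_0$ is also the detection threshold \cite{AH}, and studied the converse bounds obtained by revealing all permutations but one \cite{AH2}. Even and Ganassali \cite{EG} let $p$ grow with $n$ and found the thresholds up to multiplicative constants. Their exact alignment threshold is of order $\max\{\log(np)/n,\sqrt{\log(np)/(np)}\}$, with a change of regime when $p$ is of order $n/\log n$. First-order thresholds for several databases, rather than graphs, are given in \cite{WH}.

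The works closest to ours are \cite{VM} and \cite{EG}. Neither determines the width of the transition or the probability of success inside it.

\subsection{Contributions}

The information carried by one aligned edge is
\[
\mathcal I(\rho)=-\tfrac12\big[(p-1)\log(1-\rho)+\log(1+(p-1)\rho)\big].
\]
Define $\rho_c$ by $N\mathcal I(\rho_c)=\log M$, and set
\begin{equation}\label{eq:x}
v=\rho_c\sqrt{N\tbinom p2},\qquad x=\frac{N\mathcal I(\rho)-\log M}{v}.
\end{equation}
With $\Phi$ the standard normal distribution function, also set
\begin{equation}\label{eq:lambda}
s=\frac{\rho}{1-\rho},\qquad t=ps,\qquad \mu=\sqrt{\frac{nt^2}{p(1+t)}},\qquad \lambda=pN\,\Phi(-\mu).
\end{equation}

\begin{theorem}\label{thm:exact}
Uniformly over $3\le p\le\exp(n^{1/3})$ and $\rho\in[0,1)$,
\[
\mathsf P_1(\rho)=\Phi(x)\,e^{-\lambda}+o(1).
\]
\end{theorem}

Which factor matters depends on $p$. Let $\varphi(t)=t-\log(1+t)$, let $t_*\approx1.817$ be the positive root of $t^2/(1+t)=\frac32\varphi(t)$, and put $\kappa_*=\varphi(t_*)/4\approx0.195$. With fewer than $\kappa_*n/\log n$ graphs, the all-or-nothing phenomenon holds even inside the window.

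\begin{theorem}\label{thm:partial}
Fix $\kappa<\kappa_*$ and $\eps\in(0,1]$. Uniformly over $3\le p\le\kappa n/\log n$ and $\rho\in[0,1)$,
\[
\mathsf P_\eps(\rho)=\Phi(x)+o(1).
\]
\end{theorem}

In this range, both halves of \cite[Theorem 1]{VM} therefore hold with $(1\pm\eps)\rho_0$ replaced by $(1\pm\eps_n)\rho_c$, for any $\eps_n\gg(pn\log n)^{-1/2}$. This condition on $\eps_n$ is optimal. The two limit laws can be made explicit.

\begin{corollary}\label{cor}
Fix $y\in\R$.
\begin{enumerate}
\item[(i)] If $p\ge3$ is fixed and
\[
\frac{pn\rho^2}8=\log n-1+\frac{2(p-2)}3\sqrt{\frac{8(\log n-1)^3}{pn}}+y\sqrt{\frac{2\log n}{(p-1)n}},
\]
then $\mathsf P_\eps(\rho)\to\Phi(y)$ for every $\eps\in(0,1]$.
\item[(ii)] If $\kappa n/\log n\le p\le\exp(n^{1/3})$ with $\kappa>\kappa_*$, and
\[
\mu^2=2\log(pN)-\log\log(pN)-\log(4\pi)+2y,
\]
then $\mathsf P_1(\rho)\to\exp(-e^{-y})$.
\end{enumerate}
\end{corollary}

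In particular, for fixed $p\ge3$ the whole window lies below $\rho_0$. We do not treat $p=2$, where the two obstructions coincide to first order and our local estimates have no room to spare.

Several ideas in the proofs come from earlier work. The form of $x$ is that of the normal approximation in channel coding \cite{PPV}. We also borrow typical-set decoding and the information-spectrum converse \cite{VH} from that field. Transpositions were used as an obstruction in \cite{Gan}. For fixed $p$, we use the diagonal/off-diagonal splitting and the spanning-tree count of \cite{VM}. Appendix~\ref{app:far} is related to the second moment computations of \cite{WXY2,AH}, and uses Hoeffding's averaging over subsamples \cite{Hoe}.

The main difficulty is that, for large $p$, the pairwise sums of \cite{VM} no longer concentrate, and the second moment of the likelihood ratio is infinite once $(p-1)\rho\ge1$. We condition instead on the common signal or on the sum of the graphs, and we sort the vertex assignments by how many graphs share them.

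\subsection{Structure of the paper and notation}

Section~\ref{sec:bayes} describes the posterior. Section~\ref{sec:solve} states four propositions about it and deduces the theorems. The propositions are proved in the appendices.

Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. We always have $3\le p\le\exp(n^{1/3})$. Passing to subsequences, we assume that $p$ is constant or tends to infinity. We write $\Lambda=\log(np)$, and $c,C$ for positive constants which may change from line to line.

For $\sigma\in\Sn$ and $y\in\R^E$, let $y^\sigma=(y_{\sigma(e)})_e$. Given $\bp$, let $\Pi_i$ be the operator $y\mapsto y^{\pi_i}$. Let $m(\sigma)$ and $h(\sigma)$ be the numbers of vertices and of edges moved by $\sigma$. A fixed edge is a pair of fixed points or a $2$-cycle, so
\begin{equation}\label{eq:h}
m(\sigma)\big(n-\tfrac12m(\sigma)-1\big)\le h(\sigma)\le m(\sigma)\big(n-\tfrac12m(\sigma)\big).
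\end{equation}
At most $n^k$ permutations have $m(\sigma)=k$. We put $m_{ij}=m(\pi_{ij})$. When convenient, we represent $\bp$ by any tuple $(\pi_i\sigma)_i\in\Sn^p$; this changes neither $\PP_\bp$ nor the $\pi_{ij}$.

\section{The Bayesian set-up}\label{sec:bayes}

\subsection{The Gibbs measure}

Under $\PP_\bp$, the covariance of $Y$ is $I+\rho K_\bp$, where
\[
(K_\bp)_{(i,e),(j,f)}=\1\{i\ne j,\ f=\pi_{ij}(e)\}.
\]
The eigenvalues of $K_\bp$ are $p-1$, with multiplicity $N$, and $-1$. Let $\QQ$ be the standard normal law and let $L_\bp=d\PP_\bp/d\QQ$. The posterior is proportional to $L_\bp$.

By relabelling, we may study it under $\bp^*=\Id$. We then write $q(\bp)=q(\bp,\Id)$, and $Y^i=\sqrt\rho\,X+\sqrt{1-\rho}\,W^i$ with $X,W^1,\dots,W^p$ independent standard normal vectors. Put
\[
\tilde Y^i=\frac{Y^i}{\sqrt{1-\rho}},\qquad S_\bp=\frac1{\sqrt p}\sum_i\Pi_i\tilde Y^i,\qquad S=S_\Id\sim\mathcal N(0,(1+t)I).
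\]
Inverting the covariance gives
\begin{equation}\label{eq:Delta}
\Delta(\bp):=\log\frac{L_\bp}{L_\Id}=\frac b2\,Y^T(K_\bp-K_\Id)Y=\theta\big(\|S_\bp\|^2-\|S\|^2\big),
\end{equation}
where $\theta=\frac t{2(1+t)}$ and $b=\frac{2\theta}{p(1-\rho)}$. Diagonalising it gives
\begin{equation}\label{eq:chi}
\log L_\Id=N\mathcal I(\rho)+\frac\rho2\Big[(p-1)(\chi-N)-\big(\chi'-(p-1)N\big)\Big].
\end{equation}
Here $\chi=\|S\|^2/(1+t)$ and $\chi'$ are independent chi-square variables, with $N$ and $(p-1)N$ degrees of freedom. The variance of \eqref{eq:chi} is $\rho^2N\binom p2$.

\subsection{The parameters near the threshold}

Adding independent noise and rescaling lowers $\rho$, so $\mathsf P_\eps$ is nondecreasing in $\rho$. The functions $x$, $\mu$ and $-\lambda$ are continuous and increasing in $\rho$.

\begin{lemma}\label{lem:par}
Assume $x=O(1)$. Then $\rho\sim\rho_c$ and $(4-o(1))\log n\le\mu^2\le(8+o(1))\log n$. Moreover:
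\begin{enumerate}
\item[(i)] $\rho\sim\rho_0$ if $p$ is constant, and $\varphi(t)\sim4p\log n/n$ if $p\to\infty$;
\item[(ii)] $\mu^2\ge(6+c)\log n$ if $p\le\kappa n/\log n$ with $\kappa<\kappa_*$;
\item[(iii)] $\mu^2\le(6-c)\log n$ if $p\ge\kappa n/\log n$ with $\kappa>\kappa_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $v\le np=o(\log M)$, we have $\mathcal I(\rho)\sim\mathcal I(\rho_c)\sim2(p-1)\log n/n$. The function $\mathcal I$ is convex and vanishes at $0$, so $\rho\sim\rho_c$. Also
\[
2\mathcal I/p=\log(1+s)-\tfrac1p\log(1+ps)\ge\log(1+s)-\tfrac12\log(1+2s),
\]
so $s\to0$. For constant $p$, Taylor expansion gives $\mu^2\sim pn\rho^2\sim8\log n$.

Let $p\to\infty$, and put $\psi(t)=t^2/((1+t)\varphi(t))\in[1,2]$. We have $2\mathcal I=\varphi(t)-p\varphi(s)$ and $p\varphi(s)\le t^2/(2p)\le(s+1/p)\varphi(t)$. This gives (i), and hence $\mu^2\sim4\psi(t)\log n$. The derivative of $t^2/(1+t)-\frac32\varphi(t)$ is $t(1-t)/(2(1+t)^2)$. So $t_*$ is unique, and $\psi-\frac32$ has the sign of $t_*-t$. Since $\psi(0+)=2$ and $\psi(\infty)=1$, (ii) and (iii) follow.
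\end{proof}

Define the events
\[
\mathcal H=\{L_{\bp^*}\ge Me^{\log^3n}\},\qquad\mathcal L=\{L_{\bp^*}\le Me^{-\log^3n}\}.
\]
Lemma~\ref{lem:par} gives $v\ge c\sqrt{pn\log n}$. Thus, if $x=O(1)$, the central limit theorem in \eqref{eq:chi} yields
\begin{equation}\label{eq:clt}
\PP(\mathcal H)=\Phi(x)+o(1),\qquad\PP(\mathcal L)=1-\Phi(x)+o(1).
\end{equation}
If also $p\to\infty$, the term $\chi'$ is negligible. In that case $\mathcal H$ and $\mathcal L^c$ both coincide with $\{\chi-N\ge-x\sqrt{2N}\}$, an event determined by $S$, outside a set of probability $o(1)$.

\section{Solving the model in the critical window}\label{sec:solve}

The propositions below are stated under $\PP_\Id$. We use two sets of assumptions, one for each factor of Theorem~\ref{thm:exact}:
\begin{align*}
&\text{(G)}\qquad p=O(n/\log n),\quad x=O(1);\\
&\text{(P)}\qquad p\ge n/\log^2n,\quad\lambda=O(1),\quad\mu^2=O(\Lambda).
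\end{align*}
Under (G), Lemma~\ref{lem:par} gives $t=O(1)$ and $Nt^2\asymp pn\log n$. Under (P), the definitions \eqref{eq:lambda} give
\begin{equation}\label{eq:P}
\mu^2\ge(1-o(1))(4\log n+2\log p)\ge(6-o(1))\log n,\qquad s\le\mu\sqrt{\tfrac2{np}}+\tfrac{2\mu^2}n=O(n^{-2/3}).
\end{equation}

\subsection{Alignments far from the truth}

The first proposition controls the alignments of small overlap, with an error much smaller than $v$.

\begin{proposition}\label{prop:far}
Under (G), there are $\delta,C>0$ such that whp $\sum_{q(\bp)\le\delta}L_\bp\le M\exp(C\log^2n)$.
\end{proposition}

Intermediate overlaps are excluded with the help of a typicality test.

\begin{proposition}\label{prop:mid}
Under (G), there is a set $\mathcal T\subseteq(\R^E)^p$ such that the events $\mathcal T_\bp=\{(\Pi_iY^i)_i\in\mathcal T\}$ satisfy $\PP_\bp(\mathcal T_\bp)\to1$ and, for every fixed $\delta>0$,
\[
\sum_{\delta<q(\bp)<1-\delta}e^{\Delta(\bp)}\1_{\mathcal T_\bp}=o_\PP(1).
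\]
\end{proposition}

Together they provide a preliminary estimator.

\begin{lemma}\label{lem:first}
In each case below, there are an estimator $\tilde\bp$ and a sequence $\delta_n\to0$ with the stated property.
\begin{enumerate}
\item[(i)] Under (G), $\PP(\mathcal H,\ q(\tilde\bp,\bp^*)<1-\delta_n)\to0$.
\item[(ii)] Under (P) with $x\to+\infty$, $\PP(q(\tilde\bp,\bp^*)<1-\delta_n)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\tilde\bp$ maximise $L_\bp\1_{\mathcal T_\bp}$. On $\mathcal H\cap\mathcal T_{\bp^*}$ we have $L_{\tilde\bp}\ge L_{\bp^*}\ge Me^{\log^3n}$. Outside an event of probability $o(1)$, the two propositions then force $q(\tilde\bp,\bp^*)\ge1-\delta$, for any small fixed $\delta$. Let $\delta$ tend to zero slowly.

(ii) Whenever $p=O(n/\log n)$ and $x\to\infty$, we can add noise to lower $x$ to a constant $x_0$, apply (i), and let $x_0$ grow slowly.

It remains to treat $p\log n/n\to\infty$. Put $p_0=\lceil4n/\log n\rceil$. Since $ns\ge\mu^2\ge5\log n$, we have $\varphi(p_0s)\ge\varphi(20)>16$. By Lemma~\ref{lem:par}(i) and monotonicity, the model with $p_0$ graphs has $x\to\infty$. By the previous case and the symmetry between graphs, any $p_0$ graphs that include graphs $1$ and $i$ give an estimate of $\pi_i^*$ with $o(n)$ expected errors. Doing this for every $i$ gives $\E[1-q(\tilde\bp,\bp^*)]\to0$.
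\end{proof}

\subsection{Alignments close to the truth}

Let $\Delta_i(\sigma)$ be the value of $\Delta$ when $\pi_i=\sigma$ and all other $\pi_j$ equal $\Id$. Let $D$ be the maximum of $\Delta_i(\tau)$ over $i\in[p]$ and all transpositions $\tau$.

\begin{proposition}\label{prop:near}
Let $\delta_n\to0$ and $\mathcal B=\{\bp\ne\Id:q(\bp)\ge1-\delta_n\}$.
\begin{enumerate}
\item[(a)] If $x=O(1)$ and $p\le\kappa n/\log n$ with $\kappa<\kappa_*$, then $\sum_{\bp\in\mathcal B}e^{\Delta(\bp)}=o_\PP(1)$.
\item[(b)] Under (P), for every fixed $\zeta>0$, $\PP(D\le-\zeta,\ \max_{\mathcal B}\Delta\ge0)\to0$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:poisson}
Under (P), for every fixed $y\in\R$, $\PP(D\le y\mid S)=\exp(-\lambda e^{-y/2})+o_\PP(1)$.
\end{proposition}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
By monotonicity it suffices to treat $x=O(1)$. Propositions~\ref{prop:mid} and \ref{prop:near}(a) show that, for every fixed $\delta>0$,
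\begin{equation}\label{eq:sum}
\sum_{\bp\ne\bp^*,\ q(\bp,\bp^*)>\delta}L_\bp\1_{\mathcal T_\bp}=o_\PP(L_{\bp^*}).
\end{equation}
Together with Proposition~\ref{prop:far}, this shows that the maximiser of $L_\bp\1_{\mathcal T_\bp}$ equals $\bp^*$ on $\mathcal H$, outside an event of probability $o(1)$. Hence $\mathsf P_\eps\ge\mathsf P_1\ge\Phi(x)-o(1)$.

For the converse, let $\bp'$ be a sample from the posterior. The pair $(\bp',Y)$ has the law of $(\bp^*,Y)$, so $\mathcal T_{\bp'}$ holds whp. The density of $Y$ with respect to $\QQ$ is $M^{-1}\sum_\bp L_\bp$, so $\sum_\bp L_\bp\ge M/n$ with probability at least $1-1/n$. On $\mathcal L$, the truth and the alignments counted in \eqref{eq:sum} therefore have posterior mass $o_\PP(1)$. As $\delta$ is arbitrary,
\[
\E[q(\bp',\bp^*)\1_{\mathcal L}]\to0.
\]
Write $q(\bp,\bp')=\langle\xi_\bp,\xi_{\bp'}\rangle$, where $\xi_\bp$ is the unit vector proportional to the indicator of $\{(i,j,u,\pi_{ij}(u)):i<j,\ u\in[n]\}$. Let $\bar\xi=\E[\xi_{\bp^*}\1_{\mathcal L}\mid Y]$. Then $\E\|\bar\xi\|^2\le\E[q(\bp',\bp^*)\1_{\mathcal L}]$, so every estimator satisfies
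\[
\E[q(\hat\bp,\bp^*)\1_{\mathcal L}]=\E\langle\xi_{\hat\bp},\bar\xi\rangle\le\E\|\bar\xi\|\to0.
\]
Thus $\mathsf P_\eps\le\PP(\mathcal L^c)+o(1)=\Phi(x)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The function $\Phi(x)e^{-\lambda}$ increases continuously in $\rho$ from $o(1)$ to $1$. By monotonicity, it suffices to treat sequences along which it equals a constant in $(0,1)$. Then $x$ is bounded below and $\lambda=O(1)$. Along a subsequence, either $x=O(1)$, or $x\to\infty$ and $\lambda\ge c$. In both cases $\mu^2=O(\Lambda)$.

If $p\le n/\log^2n$, Lemma~\ref{lem:par}(ii) and monotonicity give $\lambda\to0$, and Theorem~\ref{thm:partial} concludes. We may therefore assume (P).

Suppose first that $x=O(1)$. By \eqref{eq:P} and Lemma~\ref{lem:par}(iii), (G) holds as well. The maximum likelihood estimator $\hat\bp$ attains $\mathsf P_1$. It can succeed only if $D\le0$, and
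\[
\PP(\hat\bp=\bp^*,\mathcal L)=M^{-1}\E_\QQ\big[L_{\hat\bp}\1\{L_{\hat\bp}\le Me^{-\log^3n}\}\big]\le e^{-\log^3n}.
\]
Proposition~\ref{prop:poisson} and the remark after \eqref{eq:clt} give
\[
\mathsf P_1\le\PP(\mathcal L^c,D\le0)+o(1)=\Phi(x)e^{-\lambda}+o(1).
\]
For the lower bound, take $\tilde\bp$ from Lemma~\ref{lem:first}(i) and maximise $L_\bp$ over the ball $\{q(\bp,\tilde\bp)\ge1-\delta_n\}$. If this ball contains $\bp^*$, it lies within distance $2\delta_n$ of $\bp^*$. By Propositions~\ref{prop:near}(b) and \ref{prop:poisson},
\[
\mathsf P_1\ge\PP(\mathcal H,D\le-\zeta)-o(1)=\Phi(x)\exp(-\lambda e^{\zeta/2})-o(1).
\]
Now let $\zeta\downarrow0$.

If $x\to\infty$, the same two arguments apply with $\mathcal H$ and $\mathcal L^c$ replaced by the sure event, using Lemma~\ref{lem:first}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (i), Taylor's and Stirling's formulas give
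\[
\frac{N\mathcal I(\rho)-\log M}{(p-1)n}=\frac{pn\rho^2}8\Big(1-\frac23(p-2)\rho\Big)-\log n+1+O\Big(\frac{\log^2n}n\Big).
\]
Since $v^2\sim2(p-1)n\log n$, we get $x\to y$. In (ii), the normal tail asymptotics give $\lambda\to e^{-y}$. Also $\mu^2\ge(6-o(1))\log n$, so $x\to\infty$ by Lemma~\ref{lem:par}(iii) and monotonicity.
\end{proof}

\appendix

\section{Some standard inequalities}

Let $g\sim\mathcal N(0,\Sigma)$, let $B$ be symmetric, and put $B'=\Sigma^{1/2}B\Sigma^{1/2}$. The Hanson--Wright inequality \cite{RV} states that, for an absolute constant $C$, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:HW}
|g^TBg-\Tr B'|\le C\big(\|B'\|_F\sqrt y+\|B'\|_{op}\,y\big).
\end{equation}
If $\|B'\|_{op}\le1/4$, expanding $-\frac12\log\det(I-2B')$ gives
\begin{equation}\label{eq:mgf}
\log\E e^{g^TBg}=\Tr B'+\big(1+O(\|B'\|_{op})\big)\|B'\|_F^2\le\Tr B'+2\|B'\|_F^2.
\end{equation}

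Let $F_1,\dots,F_R$ be functions of a family of independent variables, and suppose that each variable enters at most $\phi R$ of them. Finner's generalised H\"older inequality \cite{Fin} gives
\begin{equation}\label{eq:finner}
\E\exp\Big(\frac1R\sum_rF_r\Big)\le\prod_r\big(\E e^{\phi F_r}\big)^{1/(\phi R)}.
\end{equation}

\section{Proof of Proposition~\ref{prop:far}}\label{app:far}

Fix $C_0\ge1$ with $p\rho^2\le C_0\log n/n$. In this appendix, $\eps=1/(16C_0)$ and $\nu=(p-1)\rho^2$. Note that $\nu p=O(1)$.

Write $\mathbf X=(X,\dots,X)$ and $w_{ij}=\langle\Pi_iX,\Pi_jX\rangle$. Integrating in an eigenbasis of $K_\bp$ gives
\begin{align*}
\E[L_\bp\mid X]&=\det(I+\rho^2K_\bp)^{-1/2}\exp\Big(\frac{\rho^2}2\mathbf X^TK_\bp(I+\rho^2K_\bp)^{-1}\mathbf X\Big)\\
&\le\exp\Big(O(\log^2n)+\rho^2\sum_{i<j}w_{ij}\Big).
\end{align*}
The inequality uses $\Tr K_\bp=0$, $\rho^4\Tr K_\bp^2=O(\log^2n)$ and $K_\bp(I+\rho^2K_\bp)^{-1}\preceq K_\bp$.

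Let $\E'$ denote the average over independent uniform $\pi_1,\dots,\pi_p$. Call $\{i,j\}$ \emph{close} if $\pi_i$ and $\pi_j$ agree at more than $\eps n$ vertices, and let $J$ be the number of close pairs. If $q(\bp)\le\delta$, then $J\le\delta p^2/\eps$. Whp $\|X\|^2\le2N$, and then every $w_{ij}\le2N$. By the Cauchy--Schwarz and Markov inequalities, it suffices to bound each of
\[
\E'\big[e^{4N\rho^2J}\1\{J\le\delta p^2/\eps\}\big]\qquad\text{and}\qquad g(X)=\E'\exp\Big(2\rho^2\sum_{i<j\text{ not close}}w_{ij}\Big)
\]
by $\exp(O(\log^2n))$, the second one whp.

\medskip\noindent\textbf{Close pairs.}
Suppose a maximal forest of close pairs has $k$ edges. Then $J\le k^2$, so $J\le kp\sqrt{\delta/\eps}$ on the event above, and
\[
4N\rho^2J\le2C_0\sqrt{\delta/\eps}\;kn\log n.
\]
The edges of a given forest are close independently, each with probability at most $1/\lceil\eps n\rceil!$. So a forest of $k$ close pairs exists with probability at most $(p^2/\lceil\eps n\rceil!)^k$. Choose $\delta$ with $2C_0\sqrt{\delta/\eps}\le\eps/2$. Summing over $k\ge0$ bounds the first expectation by $1+o(1)$.

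\medskip\noindent\textbf{Other pairs.}
The mean of $g(X)$ may be infinite, so we first pass to fewer graphs. For $H\subseteq[p]$, let $A_H$ be the average of $\Pi_i^T\Pi_j\1\{\{i,j\}\text{ not close}\}$ over ordered pairs of distinct $i,j\in H$. It is symmetric, with norm at most one. Put $k=\min(p,\lfloor\eps/(4\nu)\rfloor)$, so that $p/k=O(1)$. The matrix $A_{[p]}$ is the average of the $A_H$ with $|H|=k$. By \eqref{eq:finner}, with $A=A_{[k]}$,
\begin{equation}\label{eq:sub}
g(X)=\E'e^{\nu pX^TA_{[p]}X}\le\big(\E'e^{\nu kX^TAX}\big)^{p/k}.
\end{equation}
Since $\nu k\le\eps/4$, \eqref{eq:mgf} gives $\log\E_Xe^{\nu kX^TAX}\le\nu k\Tr A+2(\nu k)^2\Tr A^2$.

Let $f(\sigma)=N-h(\sigma)$ be the number of fixed edges, and set
\[
F_1(\sigma)=f(\sigma)\1\{n-m(\sigma)\le\eps n\},\qquad F_2(\sigma)=\eps f(\sigma).
\]
Then $\Tr A$ is the average of $F_1(\pi_{ij})$. Also, $\Tr A^2$ is at most the average of $f(\pi_{i'j'}\pi_{ij})$ over $i\ne j$ and $i'\ne j'$. The terms with $\{i,j\}=\{i',j'\}$ contribute $O(\nu^2N)=O(\log^2n)$ to $2(\nu k)^2\Tr A^2$. In every other term some index occurs exactly once, so $\pi_{i'j'}\pi_{ij}$ is uniform. Apply Cauchy--Schwarz, and then \eqref{eq:finner} with $\phi=2/k$ and $\phi=4/k$. For uniform $\sigma$, this gives
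\begin{equation}\label{eq:two}
\E_X\E'e^{\nu kX^TAX}\le e^{O(\log^2n)}\big(\E e^{4\nu F_1(\sigma)}\big)^{k/4}\big(\E e^{4\nu F_2(\sigma)}\big)^{k/8}.
\end{equation}

Let $d$ be the larger of the number of fixed points and the number of $2$-cycles of $\sigma$. A union bound gives $\PP(d\ge j)\le2/j!$. Both $F=F_1$ and $F=F_2$ satisfy $F\le\min(2d^2,\eps nd)$. Hence $4\nu F\le d$ when $d<\sqrt n$, and $4\nu F\le\frac12d\log d$ otherwise. It follows that
\[
\E e^{4\nu F}\le1+4\nu\,\E[Fe^{4\nu F}]\le1+16\nu\sum_{j\ge1}\frac{j^2e^jj^{j/2}}{j!}=1+O(\nu).
\]
So \eqref{eq:two} is $\exp(O(\log^2n))$. Markov's inequality in $X$ and \eqref{eq:sub} finish the proof.\qed

\section{Proof of Propositions~\ref{prop:mid} and \ref{prop:near}(a) for constant $p$}

Here $\rho\sim\rho_0$ and $b\sim\rho$. We take $\mathcal T$ to be the whole space and prove that, for every fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:fixed}
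\sum_{\bp\ne\Id,\ q(\bp)>\delta}e^{\Delta(\bp)}=o_\PP(1).
\end{equation}
This implies both statements.

\medskip\noindent\textbf{Counting.}
Let $m_-$ and $m_+$ be the smallest and largest of the $m_{ij}$, $i<j$. Put $\bar m=\frac2p\sum_{i<j}m_{ij}$, and let $T$ be the weight of a minimum spanning tree of $[p]$ for the weights $m_{ij}$. We claim that
\begin{equation}\label{eq:tree}
T\le\bar m-(m_+-m_-)/p.
\end{equation}
For $y\ge0$, let $k(y)$ be the number of components of the graph $\{m_{ij}\le y\}$, and let $e(y)$ be its number of missing edges. Kruskal's algorithm gives $T=\int_0^\infty(k-1)$, while $\bar m=\frac2p\int_0^\infty e$. A graph with $k$ components misses at least $(k-1)(2p-k)/2$ edges, so
\[
\tfrac2pe-(k-1)\ge(k-1)(p-k)/p\ge0.
\]
For $m_-\le y<m_+$ we have $k<p$ and $e\ge1$, so the left side is at least $1/p$. This proves \eqref{eq:tree}.

Keep $\pi_1=\Id$, and let $r$ be the number of vertices moved by some $\pi_i$. Then $m_+\le r\le pm_+$. Choosing the permutations along the tree shows that at most $\min\{n^T,\binom nrr^T\}$ alignments have given $r$ and $(m_{ij})$.

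\medskip\noindent\textbf{Exponential moments.}
Put $h=\sum_{i<j}h(\pi_{ij})$. Write $K_\bp-K_\Id=K^+-K^-$, where $K^\pm$ are $0/1$ matrices with disjoint supports. Each has $2h$ nonzero entries and norm at most $p$. Also $\E Y^TK^+Y=0$ and $\E Y^TK^-Y=2\rho h$. By \eqref{eq:mgf},
\begin{equation}\label{eq:moments}
\E e^{\Delta/2}=e^{-(1+o(1))\rho^2h/4},\qquad\E e^{bY^TK^+Y/2}=e^{(1+o(1))\rho^2h/2}.
\end{equation}
Let $a>0$ be a small constant, chosen below.

\medskip\noindent\textbf{The range $r\le n^{1-a}$.}
By \eqref{eq:h} and \eqref{eq:moments}, $\E e^{\Delta/2}=n^{-(1+o(1))\bar m}$. At each of the $r$ vertices, at least $p-1$ pairs $\pi_i,\pi_j$ disagree. Since $p\ge3$, this gives $\frac43r\le\bar m\le pr$. Using $T\le\bar m$, the sum of $\E e^{\Delta/2}$ over this range is at most
\[
\sum_{2\le r\le n^{1-a}}(r+1)^{p^2}\big(n^{o(1)}(r/n)^{1/3}\big)^r=o(1).
\]
Since $\sum e^\Delta\le(\sum e^{\Delta/2})^2$, this range is negligible.

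\medskip\noindent\textbf{The range $r>n^{1-a}$.}
Apply \eqref{eq:HW}, with $y=2k\log(en/k)$, to the sum of $Y^i_eY^j_e$ over the edges meeting a given set of $k$ vertices. Take a union bound over the set, $k$, $i$ and $j$. The edges moved by $\pi_{ij}$ are those meeting its support, except for at most $r/2$ two-cycles, and whp $\max|Y^i_e|^2=O(\log n)$. The function $k\sqrt{\log(en/k)}$ increases on $[1,n]$. So on an event $\mathcal E$ of probability $1-o(1)$, every $\bp$ satisfies
\[
\tfrac b2Y^TK^-Y\ge b\rho h-Cr\sqrt{\log n\,\log(en/r)}.
\]
In the present range, \eqref{eq:moments} then gives
\[
\E[e^\Delta\1_{\mathcal E}]\le\exp\big(-\rho^2h/2+(C\sqrt a+o(1))m_+\log n\big).
\]
If $q(\bp)>\delta$, then $m_-\le(1-\delta)n$. By \eqref{eq:h} and \eqref{eq:tree},
\[
\frac{\rho^2h}{2\log n}=\bar m+\frac2p\sum_{i<j}m_{ij}\Big(1-\frac{m_{ij}}n\Big)+o(m_+)\ge T+\Big(\frac\delta p-o(1)\Big)m_+.
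\]
Choose $a$ with $C\sqrt a<\delta/(2p)$. Each of the at most $n^{p^2}$ arrays $(m_{ij})$ then contributes at most $n^{-\delta m_+/(2p)}$, with $m_+\ge n^{1-a}/p$. This proves \eqref{eq:fixed}.\qed

\section{Preliminaries for $p\to\infty$}

From now on $p\to\infty$ and $\mu^2\ge\log n$.

\subsection{Conditioning on the sum of the graphs}

Put $\eps_n=\sqrt{\log n/n}$. Apply \eqref{eq:HW} with $y=2m(\sigma)\log n$ and take a union bound. Whp, $\|S\|^2\sim(1+t)N$ and
\begin{equation}\label{eq:S}
\langle S,S-S^\sigma\rangle=(1+t)h(\sigma)(1+O(\eps_n))\qquad\text{for all }\sigma\in\Sn.
\end{equation}
Whenever we condition on $S$, we assume these properties.

The deviations of the $\tilde Y^i$ from their average are independent of $S$. We may therefore realise
\[
\tilde Y^i=S/\sqrt p+Z^i-\bar Z,
\]
where $Z=(Z^1,\dots,Z^p)$ is standard normal and independent of $S$, and $\bar Z=\frac1p\sum_iZ^i$. With $\bar\Pi=\frac1p\sum_i\Pi_i$,
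\[
S_\bp=\bar\Pi S+\Gamma Z,\qquad\Gamma Z=\frac1{\sqrt p}\sum_i(\Pi_i-\bar\Pi)Z^i,\qquad G:=\Gamma\Gamma^T=I-\bar\Pi\bar\Pi^T.
\]
We have $0\preceq G\preceq I$ and $G_{ee}=p^{-2}\#\{(i,j):\pi_i(e)\ne\pi_j(e)\}$. In particular, $\Tr G=p^{-2}\sum_{i,j}h(\pi_{ij})$.

\begin{lemma}\label{lem:hell}
Uniformly in $\bp\in\Sn^p$,
\[
\log\E[e^{\Delta(\bp)/2}\mid S]\le-\frac{p\mu^2}{8n}\Big((1-o(1))\Tr G+\frac12\Tr G^2\Big).
\]
\end{lemma}

\begin{proof}
Let $A=\bar\Pi^T\bar\Pi$, so that $I-A$ has the same spectrum as $G$. Gaussian integration in \eqref{eq:Delta} gives
\begin{align*}
\log\E[e^{\Delta/2}\mid S]&=-\tfrac12\log\det(I-\theta G)+\tfrac\theta2\langle\bar\Pi S,(I-\theta G)^{-1}\bar\Pi S\rangle-\tfrac\theta2\|S\|^2\\
&=\frac12\sum_{k\ge1}\theta^k\Big(\frac{\Tr G^k}k-(1-\theta)\langle S,(I-A)^kS\rangle\Big).
\end{align*}
Each $A^j$ is an average of operators $y\mapsto y^\sigma$. So \eqref{eq:S} gives
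\[
\langle S,(I-A^j)S\rangle=(1+t)\Tr(I-A^j)(1+O(\eps_n)),
\]
and $\Tr(I-A^j)\le j\Tr G$. Expand $(I-A)^k=\sum_{j\ge1}(-1)^{j+1}\binom kj(I-A^j)$. Using also $(I-A)^k\succeq0$, we get
\[
\langle S,(I-A)^kS\rangle\ge(1+t)\big(\Tr G^k-\min(1,C\eps_nk2^k)\Tr G\big).
\]
The total error in the series is $O(t\eps_n)\Tr G$ if $t\le1$, where $\theta\le1/4$. It is $o(t)\Tr G$ if $t>1$, by dominated convergence. Both are $o(t^2/(1+t))\Tr G$, because $t^2\ge p\mu^2/n\ge p\eps_n^2$.

Since $(1-\theta)(1+t)=1+t/2$, the main term is $-\frac12\sum_k(1+\frac t2-\frac1k)\theta^k\Tr G^k$. Every term is nonpositive, and we keep only $k=1,2$.
\end{proof}

\subsection{Some combinatorics}

Let $\eta\to0$, with $\eta\ge\max\{p^{-1/3},(\log n)^{-1/2}\}$. For $\bp\in\Sn^p$, call $(i,u)$ \emph{heavy} if at least $\eta p$ indices $j$ satisfy $\pi_j(u)=\pi_i(u)$, and \emph{light} otherwise. Let $l$ be the number of light pairs.

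Each vertex $u$ has at most $1/\eta$ heavy images. To describe $(\pi_i(u))_i$, list these images, and say for each $i$ which of them it uses, if any. This can be done in at most
\begin{equation}\label{eq:code}
(n+1)^{1/\eta}(1+1/\eta)^p=\exp\big(o(\eta p\log n)\big)
\end{equation}
ways. Each light pair then has at most $n$ possible images. So at most $\exp(l\log n+o(pn\log n))$ tuples have $l$ light pairs.

\section{Proof of Proposition~\ref{prop:mid} for $p\to\infty$}

Recall that $t=O(1)$ and $\frac12N\varphi(t)\sim pn\log n\asymp Nt^2$.

\medskip\noindent\textbf{The test.}
For $V=(V_1,\dots,V_p)$ with $V_i\subseteq[n]$, let $H_e=\{i:e\subseteq V_i\}$ and $k_e=|H_e|$. Define
\[
F(\bp,V)=\sum_e\bigg[\frac s{2(1+sk_e)}\Big(\sum_{i\in H_e}\tilde Y^i_{\pi_i(e)}\Big)^2-\frac12\log(1+sk_e)\bigg].
\]
Write $F(\bp)$ when every $V_i=[n]$. Let $\mathcal T_\bp$ be the event that, for all $V$,
\[
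\Big|F(\bp,V)-\frac12\sum_e\varphi(sk_e)\Big|\le pn(\log n)^{3/4}.
\]
Under $\PP_\bp$, the difference on the left is $\frac12\sum_esk_e(g_e^2-1)$, with independent standard normal $g_e$. By \eqref{eq:HW} with $y=np$, whp it is $O(pn\sqrt{\log n})$ for all $2^{np}$ choices of $V$. So $\PP_\bp(\mathcal T_\bp)\to1$.

\medskip\noindent\textbf{The probability that a wrong alignment passes.}
Work under $\PP_\Id$, so that $\tilde Y^i=\sqrt sX+W^i$. Given $\bp$, let $V_i=\{u:(i,u)\text{ is heavy}\}$, and let $\gamma=1-l/(np)$ be the proportion of heavy pairs. Let $A_e$ and $A'_e$ be the sums of $\tilde Y^i_{\pi_i(e)}$ over $i\in H_e$ and over $i\notin H_e$. Given $X$, all these variables are independent, with variances $k_e$ and $p-k_e$. Call their means $a_e$ and $a'_e$.

The factor of $e^{F(\bp)-F(\bp,V)}$ associated with $e$ is the mean of $\exp(\sqrt s\,gA'_e-s(p-k_e)g^2/2)$ over $g\sim\mathcal N\big(\frac{\sqrt sA_e}{1+sk_e},\frac1{1+sk_e}\big)$. Integrating over $A'_e$, then $g$, then $A_e$ gives
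\begin{equation}\label{eq:light}
\begin{split}
\log\E\big[e^{F(\bp)-F(\bp,V)}\mid X\big]&=\sum_e\Big[\frac{sa_ea'_e}{1+sk_e}+\frac{s(a'_e)^2}{2(1+sk_e)}+\frac{s^2k_e(a'_e)^2}{2(1+sk_e)^2}\Big]\\
&\le s\|a\|\|a'\|+s\|a'\|^2.
\end{split}
\end{equation}
We have $\|a\|\le\sqrt s\,p\|X\|$ and
\[
\|a'\|^2=s\sum_{i,j}\ \sum_{e\not\subseteq V_i,\ e\not\subseteq V_j}X_{\pi_i(e)}X_{\pi_j(e)}.
\]
There are at most $(n!)^24^n$ possible inner sums. By \eqref{eq:HW}, whp each is within $O(n^{3/2}\sqrt{\log n})$ of its mean, which is the number of its edges with $\pi_i(e)=\pi_j(e)$.

An edge $e\not\subseteq V_i$ has an endpoint $u$ with $(i,u)$ light. If $\pi_i(e)=\pi_j(e)$, there are two possibilities. Either $\pi_j(u)=\pi_i(u)$, which holds for fewer than $\eta p$ indices $j$. Or the endpoints are exchanged, which holds for at most $n/2$ edges per pair $(i,j)$. Hence whp $\|a'\|^2=o(sp^2N)$ for all $\bp$, and \eqref{eq:light} is $o(pn\log n)$. For such $X$, Markov's inequality gives
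\[
\log\PP(\mathcal T_\bp\mid X)\le-\frac12\sum_e\big(\varphi(t)-\varphi(sk_e)\big)+o(pn\log n).
\]

Put $c_0=(1+t)^{-2}$, which is bounded away from zero. On $[0,t]$ we have $\varphi''\ge c_0$, and $\varphi(t)\le t^2/2$. So $\varphi(yt)\le\varphi(t)((1-c_0)y+c_0y^2)$ for $y\in[0,1]$. Moreover,
\[
\frac1N\sum_e\frac{k_e}p\le\gamma,\qquad\frac1N\sum_e\frac{k_e^2}{p^2}\le\frac1{p^2}\sum_{i,j}\frac{|V_i\cap V_j|^2}{n^2}\le\gamma^2.
\]
We conclude that
\begin{equation}\label{eq:pass}
\log\PP(\mathcal T_\bp\mid X)\le-\big(1-\gamma+c_0\gamma(1-\gamma)-o(1)\big)pn\log n.
\end{equation}

\medskip\noindent\textbf{Summation.}
At most $\exp((1-\gamma+o(1))pn\log n)$ alignments have a given $\gamma$. By \eqref{eq:pass}, whp no alignment with $\delta/2\le\gamma\le1-\delta/8$ passes the test.

Since $q(\bp)\le\gamma+\eta$, it remains to treat the alignments with $\gamma>1-\delta/8$ and $q(\bp)<1-\delta$. There are at most $\exp((\delta/8+o(1))pn\log n)$ of them. For each, \eqref{eq:h} gives $\Tr G\ge(1-o(1))\delta n^2/2$. As $\mu^2\ge(4-o(1))\log n$, Lemma~\ref{lem:hell} gives
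\[
\E[e^{\Delta/2}\mid S]\le\exp\big(-(\delta/4-o(1))pn\log n\big).
\]
So the sum of $e^{\Delta/2}$ over these alignments is $o_\PP(1)$, and so is the sum of $e^\Delta$.\qed

\section{Proof of Proposition~\ref{prop:near} for $p\to\infty$}

In both parts of the proposition,
\begin{equation}\label{eq:mu}
(1-o(1))\max\{6\log n,\ 4\log n+2\log p\}\le\mu^2=O(\Lambda).
\end{equation}
We may assume $\delta_n\ge2/p$, so that $\mathcal B$ contains every change to a single graph. We also take $\eta\ge\delta_n^{1/3}$.

Represent each $\bp\in\mathcal B$ by a tuple in $\Sn^p$ that minimises $m=\sum_im_i$, where $m_i=m(\pi_i)$. Let $z_u=p^{-2}\#\{(i,j):\pi_i(u)\ne\pi_j(u)\}$. Comparing with the $p$ representatives in which some $\pi_j=\Id$, and using $m_{ij}\le m_i+m_j$, we get
\begin{equation}\label{eq:gauge}
m\le\frac1p\sum_{i,j}m_{ij}=p\sum_uz_u\le\min\{2m,\delta_nnp\}.
\end{equation}
Let $U$ be the set of vertices moved by at least $\eta p$ of the $\pi_i$. Then $|U|\le m/(\eta p)=o(n)$. Let $k$ be the number of $i$ such that $\pi_i\ne\Id$ fixes $U$ pointwise. For $u\notin U$, the pair $(i,u)$ is light exactly when $\pi_i(u)\ne u$. For $u\in U$, fewer than $\eta p$ light pairs have $\pi_i(u)=u$. Hence $2k\le l\le2m$. All error terms below are uniform over $\mathcal B$.

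\medskip\noindent\textbf{Step 1: counting.}
The number of tuples with given $(m,l,k)$ is at most
\begin{equation}\label{eq:count}
\exp\big(l\log n+k\log_+(p/m)+o(m\log n)\big).
\end{equation}
To see this, first choose $U$ and the heavy images of its vertices, together with the indices that use them. By \eqref{eq:code}, there are $\exp(o(m\log n))$ choices. Choose the images of the light pairs with $u\in U$, in at most $n$ ways each. Next choose the $k$ further indices with $\pi_i\ne\Id$, in $\binom pk\le e^m(p/m)^k$ ways, and the positive numbers $m_i$, in at most $2^m$ ways. Finally, a permutation which is known on $U$ and moves $j$ vertices outside $U$ can be completed in at most $\binom njj!\le n^j$ ways.

\medskip\noindent\textbf{Step 2: a truncation.}
Lemma~\ref{lem:hell} alone is too weak when a few graphs are badly misaligned. We therefore restrict to the event
\[
\mathcal R=\{\langle S,Z^i\rangle\ge-2\|S\|\sqrt\Lambda\ \text{ for all }i\},
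\]
which holds whp. Given $S$, let $\tilde\PP$ be the law of $Z$ tilted by $e^{\Delta/2}$. We claim that
\begin{equation}\label{eq:row}
\log\tilde\PP(\mathcal R)\le-\frac{\mu^2}8\Big(\frac1{2n}\sum_im_i^2-o(m)\Big).
\end{equation}
Under $\tilde\PP$, the vector $Z$ is normal, with mean $\theta\Gamma^T(I-\theta G)^{-1}\bar\Pi S$ and covariance $I+\theta\Gamma^T(I-\theta G)^{-1}\Gamma$. Set
\[
\alpha_i=m_i/n,\qquad a_1=\sum_i\alpha_i=o(p),\qquad a_2=\sum_i\alpha_i^2\le a_1,\qquad w=(\alpha_iS)_i.
\]
Then $\|\Gamma w\|\le2a_1\|S\|/\sqrt p$. So the tilted variance of $\langle w,Z\rangle$ is $\|S\|^2(a_2+o(a_1))$.

By \eqref{eq:S} and convexity, $\|S-\bar\Pi S\|$ and $\|S-\bar\Pi^TS\|$ are $O(\|S\|\sqrt{a_1/p})=o(\|S\|)$. The same then holds for $\|GS\|$ and for $\|(I-\theta G)^{-1}\bar\Pi S-S\|$. By \eqref{eq:h} and \eqref{eq:S}, we also have $\langle S,S-\Pi_iS\rangle\ge(1-o(1))\alpha_i\|S\|^2$. With $\beta=\theta/\sqrt p$, the tilted mean of $\langle w,Z\rangle$ is thus
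\[
\beta\sum_i\alpha_i\langle\Pi_iS-S,S\rangle+o(\beta a_1\|S\|^2)\le-\beta\|S\|^2(a_2-o(a_1)).
\]
On $\mathcal R$, we have $\langle w,Z\rangle\ge-2a_1\|S\|\sqrt\Lambda$. Markov's inequality for $e^{\beta\langle w,Z\rangle}$ gives
\[
\log\tilde\PP(\mathcal R)\le2\beta a_1\|S\|\sqrt\Lambda-\beta^2\|S\|^2\big(a_2/2-o(a_1)\big).
\]
Since $\beta^2\|S\|^2\sim n\mu^2/8$ and $\Lambda=O(\mu^2)$, this is \eqref{eq:row}.

\medskip\noindent\textbf{Step 3: the cost of an alignment.}
By \eqref{eq:h}, \eqref{eq:gauge} and $m_{ij}\le m_i+m_j$,
\[
\frac pn\Tr G\ge p\sum_uz_u-\frac1n\sum_im_i^2-o(m).
\]
For $e=\{u,u'\}$, the entry $G_{ee}$ is at least $z_u$ minus the proportion of pairs $(i,j)$ for which $\pi_j^{-1}\pi_i$ exchanges $u$ and $u'$. For fixed $u$, these proportions sum to at most $z_u$. Summing $G_{ee}^2$ over the edges between $U$ and its complement therefore gives
\[
\frac pn\Tr G^2\ge p\sum_{u\in U}z_u^2-o(m).
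\]
Lemma~\ref{lem:hell} and \eqref{eq:row} now yield
\begin{equation}\label{eq:R}
\log\E[e^{\Delta/2}\1_{\mathcal R}\mid S]\le-\frac{\mu^2}8(R-o(m)),\qquad R=p\sum_uz_u+\frac p2\sum_{u\in U}z_u^2-\frac1{2n}\sum_im_i^2.
\end{equation}
We claim that
\begin{equation}\label{eq:Rlow}
R\ge\max\{m/2,\ \tfrac32l+k\}-o(m).
\end{equation}
The first bound follows from \eqref{eq:gauge} and $m_i\le n$.

For the second, let $y_u$ be the proportion of indices $i$ with $(i,u)$ light. If $u\notin U$, then $z_u\ge2(1-\eta)y_u$. If $u\in U$, then $z_u\ge1-(1-y_u)^2-\eta y_u$. For $y\in[0,1]$ and $z=2y-y^2$,
\[
z+\tfrac12z^2-\tfrac32y=\tfrac12y(1-y)(1+3y-y^2)\ge0.
\]
So $z_u+z_u^2/2\ge(\frac32-2\eta)y_u$ on $U$. Let $m'$ be the number of pairs $(i,u)$ with $u\notin U$ and $\pi_i(u)\ne u$. The first two terms of $R$ then sum to at least $\frac32l+\frac12m'-o(m)$.

Let $B=\{i:m_i\ge\eta n\}$ and $m_B=\sum_{i\in B}m_i$. Then $\frac1n\sum_im_i^2\le m_B+\eta m$. Also $|B|=o(m)$ and $|B||U|\le m\delta_n/\eta^2=o(m)$. Counting separately the indices inside and outside $B$,
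\[
m'\ge m_B-|B||U|+2(k-|B|)=m_B+2k-o(m).
\]
This proves \eqref{eq:Rlow}.

\medskip\noindent\textbf{Step 4: summation.}
We compare the main terms of \eqref{eq:count} and \eqref{eq:R}, written as
\begin{align*}
\mathsf{Ent}&=k\big(2\log n+\log_+(p/m)\big)+(l-2k)\log n,\\
\mathsf{Cost}&=\frac{\mu^2}8\Big(\frac32l+k\Big)=k\,\frac{\mu^2}2+(l-2k)\frac{3\mu^2}{16}.
\end{align*}
By \eqref{eq:mu}, $\log n\le(\frac89+o(1))\frac{3\mu^2}{16}$. It follows that $\mathsf{Ent}\le(1-c)\mathsf{Cost}$ on each of the following families.
\begin{itemize}
\item In part (a), all of $\mathcal B$. Here $p\le n$ and $\mu^2\ge(6+c)\log n$, by Lemma~\ref{lem:par}(ii).
\item In part (b), the tuples with $m\ge p^{1/10}$. Here $\log_+(p/m)\le\frac9{10}\log p$, and $\log p\ge(1-o(1))\log n$.
\item In part (b), the tuples that change a single graph and have $m\ge3$. Here $U=\emptyset$, $k=1$ and $l=m$, so $\mathsf{Ent}/\mathsf{Cost}\le32/33+o(1)$.
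\end{itemize}
By \eqref{eq:count}, \eqref{eq:R} and \eqref{eq:Rlow}, the sum of $\E[e^{\Delta/2}\1_{\mathcal R}\mid S]$ over each family is at most $\sum_{m\ge2}(2m+1)^2e^{-c\mu^2m}=o(1)$. So $\sum e^\Delta=o_\PP(1)$ on each family. This proves (a).

\medskip\noindent\textbf{Step 5: end of part (b).}
By Step 4, whp $\Delta_i(\sigma)\le-1$ whenever $m(\sigma)\ge3$, and only the tuples with $m<p^{1/10}$ remain. By \eqref{eq:Delta},
\[
\Delta(\bp)=\sum_i\Delta_i(\pi_i)+b\sum_{i<j}\langle\Pi_iY^i-Y^i,\Pi_jY^j-Y^j\rangle.
\]
Each inner product is a quadratic form in $(Y^i,Y^j)$, with mean $O(\rho nm)$, Frobenius norm $O(\sqrt{nm})$ and operator norm $O(1)$. Apply \eqref{eq:HW} with $y=4m\Lambda$, take a union bound, and use \eqref{eq:P}. Whp all these products are $O(mn^{2/3})$.

At most $m^2$ of them are nonzero, and $b\le2/p$. So the second sum is $O(p^{-7/10}n^{2/3})=o(1)$. On $\{D\le-\zeta\}$, we get $\Delta(\bp)\le-\min(\zeta,1)+o(1)<0$.\qed

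\section{Proof of Proposition~\ref{prop:poisson}}

For a transposition $\tau$, \eqref{eq:Delta} reads
\[
\Delta_i(\tau)=\frac{2\theta}p\Big[-\langle S,S-S^\tau\rangle+\sqrt p\,\langle S^\tau-S,Z^i-\bar Z\rangle+\frac12\|(\tilde Y^i)^\tau-\tilde Y^i\|^2\Big].
\]
We have $h(\tau)=2(n-2)$. By \eqref{eq:S}, \eqref{eq:HW} and the normal tail bound, whp for all $i$ and $\tau$,
\begin{gather*}
\langle S,S-S^\tau\rangle=2n(1+t)(1+O(\eps_n)),\qquad\tfrac12\|(\tilde Y^i)^\tau-\tilde Y^i\|^2=2n+O(n^{2/3}),\\
\sqrt p\,\langle S^\tau-S,\bar Z\rangle=O\big(\sqrt{(1+t)n\log n}\big).
\end{gather*}
After multiplication by $2\theta/p$, the errors are $O(s\sqrt{n\log n}+n^{2/3}/p)$, which is $o(1)$ by \eqref{eq:P}. Thus, uniformly in $i$ and $\tau$,
\begin{equation}\label{eq:lin}
\Delta_i(\tau)=-2\mu^2+g_{i,\tau}+o(1),\qquad g_{i,\tau}=\frac{2\theta}{\sqrt p}\langle S^\tau-S,Z^i\rangle.
\end{equation}
Given $S$, the arrays $(g_{i,\tau})_\tau$ are independent over $i$. Each entry is centred normal with variance $4\mu^2(1+O(\eps_n))$. Let $\mathcal A_{i,\tau}=\{g_{i,\tau}>2\mu^2+y\}$. Since $\mu^2\eps_n\to0$,
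\[
\PP(\mathcal A_{i,\tau}\mid S)=(1+o(1))e^{-y/2}\Phi(-\mu).
\]

For $\tau\ne\tau'$, we have
\[
\langle S^\tau-S,S^{\tau'}-S\rangle=\langle S,S-S^\tau\rangle+\langle S,S-S^{\tau'}\rangle-\langle S,S-S^{\tau\tau'}\rangle.
\]
By \eqref{eq:S}, the correlation $r$ of $g_{i,\tau}$ and $g_{i,\tau'}$ is $\frac14+o(1)$ if the transpositions share a vertex, and $o(1)$ otherwise. The tail bound for their sum gives
\[
\PP(\mathcal A_{i,\tau}\cap\mathcal A_{i,\tau'}\mid S)\le\exp\big(-(1-o(1))\mu^2/(1+r)\big).
\]
Since $\mu^2\ge(6-o(1))\log n$,
\[
\sum_{\tau'\ne\tau}\PP(\mathcal A_{i,\tau'}\mid\mathcal A_{i,\tau},S)\le2n\,e^{-(3/10-o(1))\mu^2}+n^2e^{-(1/2-o(1))\mu^2}=o(1).
\]
Bonferroni's inequalities give $\PP(\bigcup_\tau\mathcal A_{i,\tau}\mid S)=(1+o(1))\lambda e^{-y/2}/p$. By independence over $i$, the conditional probability that no $\mathcal A_{i,\tau}$ occurs is $\exp(-\lambda e^{-y/2})+o(1)$. This expression is continuous in $y$, uniformly for bounded $\lambda$, so the error in \eqref{eq:lin} does not affect it.\qed

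\end{document}
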